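# Graphical Lasso without Short Cycles: Validity and Correction of the Closed-form Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fattahi and Sojoudi gave a formula that solves the Graphical Lasso (GL) on forests, and proposed it as an approximate solution whenever the thresholded covariance graph has no short cycles. Their error bound can grow exponentially with the dimension. This paper determines when the formula is accurate in every dimension. Under their two conditions, and for bounded degree, the average row error tends to zero with the girth if and only if a vanishing average diagonal loading makes the formula positive-semidefinite. This is automatic when the maximum degree is at most five. It can fail for degree six, where no local formula is accurate. The correction is then identified, with no assumption on degrees, conditioning or the size of the correlations. If the GL solution has a support of girth $g$, all of its off-diagonal entries are given exactly by the forest formula after a positive-semidefinite matrix, essentially of low rank, is subtracted from the covariance matrix. The diagonal entries are given up to a relative error $O(\log^2 g/g^2)$, which is optimal apart from the logarithm.

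## 1 Introduction

The Graphical Lasso estimates a sparse inverse covariance matrix by $l_1$-penalized maximum likelihood [1]. Its cost on large problems has motivated a search for explicit solutions. Thresholding the sample covariance matrix always finds the connected components of the estimate [2, 3], and under further conditions it finds the edges [4, 5]. In that case the estimate has a closed form on forests [5] and a recursive form on chordal graphs [6]. On other graphs it is computed by max-det matrix completion [7].

Fattahi and Sojoudi [5] also apply the forest formula to graphs with cycles. They bound its violation of the optimality conditions by a multiple of $(P_{\max}-1)\alpha^{\lceil g/2\rceil}$. Here $\alpha$ is the largest soft-thresholded correlation, $g$ is the girth, and $P_{\max}$ is the largest number of simple paths between two vertices. Since $P_{\max}$ can be exponential in the dimension, the following question remains.

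*Does a large girth make the closed-form solution accurate in every dimension? When it does not, what does the GL converge to?*

We answer both parts. The formula can be infeasible, as was observed on the brain and traffic data of [5]. We show that infeasibility is the only obstruction, and that it first persists at degree six. Beyond that point, the GL removes a few common factors from the covariance matrix and applies the forest formula to the remainder.

The closest earlier work is that of Csikvári and Szegedy [8]. They study max-det completion when all edges carry the same correlation, and find a phase transition on regular graphs of large girth. That transition drives our counterexample, while our theorems cover irregular graphs, arbitrary weights and signs, and the $l_1$ penalty. The forest formula is a weighted Bethe Hessian, whose link with non-backtracking walks is known [9, 10]. The accuracy of tree approximations has been studied under walk-summability [11, 12] and, for discrete models, under correlation decay [13]. Walk-summability is not assumed here.

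Section 2 fixes the setting, Section 3 states the results, Section 4 works out an example, and Section 5 concludes. The longer proofs are in the Appendix.

**Notations:** The spectral, Frobenius, nuclear and induced 1-norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. For a symmetric $d\times d$ matrix $X$, the smallest eigenvalue is $\mu_{\min}(X)$, the graph of nonzero off-diagonal entries is $\mathrm{supp}(X)$, and
$$\|X\|_{1,\mathrm{off}}=\sum_{i\ne j}|X_{ij}|,\qquad \|X\|_{\mathrm{avg}}=\frac1d\sum_{i,j}|X_{ij}|.$$
The space $\mathbb S_{\mathcal G}$ consists of the symmetric matrices with support contained in a graph $\mathcal G$, and $P_{\mathcal G}$ is the entrywise projection onto it. The girth of a graph is the length of its shortest cycle. We write $\mathrm{soft}(x)=\mathrm{sign}(x)\max\{|x|-\lambda,0\}$.

## 2 Problem Formulation

Let $\Sigma$ be a $d\times d$ correlation matrix, that is, a positive-semidefinite matrix with unit diagonal. Let $d\ge3$ and $0<\lambda<1$. The GL solution $S^{\mathrm{opt}}$ minimizes
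$$f(S)=-\log\det S+\mathrm{trace}(\Sigma S)+\lambda\|S\|_{1,\mathrm{off}}$$
over $S\succ0$, and $f^*$ denotes the minimum. By [5, Lemma 6], a matrix $S\succ0$ is optimal if and only if $(S^{-1})_{ii}=1$ for all $i$ and, for $i\neq j$,
$$(S^{-1})_{ij}-\Sigma_{ij}=\lambda\,\mathrm{sign}(S_{ij})\ \text{ if }S_{ij}\ne0,\qquad |(S^{-1})_{ij}-\Sigma_{ij}|\le\lambda\ \text{ if }S_{ij}=0.\tag{1}$$

**Definition 1.** A matrix $M\in\mathbb S_{\mathcal G}$ is **proper** if its diagonal is positive and $r_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}$ lies in $(-1,1)$ on every edge. The **forest formula** $\mathcal A(M)\in\mathbb S_{\mathcal G}$ is then given by
$$\mathcal A(M)_{ii}=\frac1{M_{ii}}\Big(1+\sum_{j\sim i}\frac{r_{ij}^2}{1-r_{ij}^2}\Big),\qquad \mathcal A(M)_{ij}=\frac{-M_{ij}}{M_{ii}M_{jj}-M_{ij}^2}.$$
We also set $b(M)=\sum_i\log M_{ii}+\sum_{\{i,j\}\in\mathcal G}\log(1-r_{ij}^2)$.

Differentiation and Euler's identity give
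$$\nabla b(M)=\mathcal A(M),\qquad \mathrm{trace}(\mathcal A(M)M)=d.\tag{2}$$
Moreover, $\mathcal A(DMD)=D^{-1}\mathcal A(M)D^{-1}$ for every positive diagonal matrix $D$.

Let $R$ be the residue matrix, with zero diagonal and $R_{ij}=\mathrm{soft}(\Sigma_{ij})$, and assume $R\neq0$. Put
$$\mathcal G=\mathrm{supp}(R),\qquad \alpha=\max_{i,j}|R_{ij}|,\qquad \gamma=\min_{i\ne j,\ \{i,j\}\notin\mathcal G}(\lambda-|\Sigma_{ij}|).$$
The closed-form solution of [5] is $A=\mathcal A(I+R)$. The hypotheses of [5, Theorem 4] are:

- **Condition 1-i:** $I+R\succ0$.
- **Condition 1-ii:** $\alpha^2\le\gamma$.

Throughout, $\mathcal G$ has girth at least $g\ge5$ and maximum degree at most $\Delta$, where $\Delta\ge2$. Condition 1-ii gives $\alpha^2\le\lambda\le1-\alpha$, so $\alpha\le0.62$. The letters $C$, $c$ and $g_0$ denote positive constants that depend only on $\Delta$ and may change between occurrences. In particular, they never depend on $d$.

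## 3 Main Results

### 3.1 Accuracy of a Positive-definite Closed-form Solution

Set $q=\min\{1/2,\ \alpha\sqrt{\Delta-1}\}$.

**Theorem 1.** *There are constants $C$ and $g_0$ with the following property. Assume Condition 1-i, $g\ge g_0$ and $\mu=\mu_{\min}(A)>0$. Let $\varepsilon=Cq^{g-5}/\mu$. If $\varepsilon\le\min\{\mu,\gamma-\alpha^2\}$, then*
$$\mathrm{supp}(S^{\mathrm{opt}})\subseteq\mathcal G\qquad\text{and}\qquad\|S^{\mathrm{opt}}-A\|_1\le\varepsilon .$$

The required margins can be exponentially small in $g$. The bound controls every row of the solution and contains no path count. For a single cycle, it asymptotically doubles the exponent $g/2$ of [5]. It also shows that the GL keeps every edge with $|R_{ij}|>\varepsilon$.

### 3.2 A Necessary and Sufficient Condition

The next result needs no margins and allows $A$ to be indefinite.

**Definition 2.** The **loading** $\nu(A)$ is the minimum of $\mathrm{trace}(\Lambda)/d$ over all diagonal matrices $\Lambda\succeq0$ with $A+\Lambda\succeq0$.

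Clearly $\nu(A)\le\mu_-$, where $\mu_-=\max\{0,-\mu_{\min}(A)\}$.

**Theorem 2.** *Under Conditions 1-i and 1-ii, and for $g\ge g_0$,*
$$\nu(A)\ \le\ \|S^{\mathrm{opt}}-A\|_{\mathrm{avg}}\ \le\ C\min\big\{\sqrt{\nu(A)},\,\mu_-\big\}+Ce^{-cg}.$$
*Hence, along any sequence of such instances with bounded degree and girth tending to infinity, the error tends to zero if and only if $\nu(A)\to0$.*

The theorem does not assume that the GL and thresholding select the same graph. Additional edges of $S^{\mathrm{opt}}$ are counted in the error.

**Corollary 1.** *In Theorem 2, the error is at most $Ce^{-cg}$ if $I-R\succeq0$, if $\mathcal G$ is bipartite, or if $(\Delta-1)\alpha\le1$.*

The worst case can now be described. Let $e_\Delta(g)$ be the supremum of $\|S^{\mathrm{opt}}-A\|_{\mathrm{avg}}$ over all instances, of all dimensions, that satisfy Conditions 1-i and 1-ii and have degree at most $\Delta$ and girth at least $g$.

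**Theorem 3.** *The error $e_\Delta(g)$ tends to zero as $g\to\infty$ if and only if $\Delta\le5$. More precisely, for $g\geq g_0$,*
$$e_\Delta(g)\le Ce^{-cg}\quad(\Delta\le4),\qquad e_5(g)\le Cg^{-2},\qquad e_\Delta(g)\ge\tfrac5{61}\quad(\Delta\ge6).$$

The number five arises as follows. Condition 1-i forces the products of $R$ along the paths of length $k$ from a vertex to have Euclidean norm at most about $2^{-k}$. There are about $(\Delta-1)^k$ such paths, so the sum of the absolute values does not grow geometrically when $\sqrt{\Delta-1}\le2$.

### 3.3 Corrected Closed-form Solution

Conditions 1-i and 1-ii are now dropped, and so is the bound on the degree.

**Definition 3.** For a proper matrix $M$, let $s_0(M)=1$ and
$$s_k(M)^2=\max_i\sum_w\ \prod_{e\in w}r_e^2,$$
where $w$ ranges over the non-backtracking walks of length $k$ that start at $i$. The matrix $M$ is **subcritical** if $\sum_k s_k(M)<\infty$.

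For a constant correlation $r$ on a $\Delta$-regular graph, this is the Kesten–Stigum condition $(\Delta-1)r^2<1$.

**Definition 4.** Given a graph $\mathcal H$ and a matrix $Z\succeq0$, let $M_Z\in\mathbb S_{\mathcal H}$ have diagonal entries $1-Z_{ii}$ and edge entries $\mathrm{soft}(\Sigma_{ij}-Z_{ij})$. The matrix $Z$ is **admissible** if $M_Z$ is proper and subcritical.

Thus $\mathcal A(M_Z)$ is the closed-form solution for $\Sigma-Z$ on the graph $\mathcal H$.

**Theorem 4.** *There are absolute constants $C_0$, $C$ and $g_0$ with the following property. Suppose that $\mathrm{supp}(S^{\mathrm{opt}})$ is contained in a graph $\mathcal H$ of girth at least $g\ge g_0$. Put*
$$\kappa=C_0(\log g/g)^2,\qquad S^\kappa=S^{\mathrm{opt}}+\kappa\,\mathrm{diag}(S^{\mathrm{opt}}).$$

*(a) There is an admissible $Z^*$ such that*
$$\mathcal A(M_{Z^*})=S^\kappa\qquad\text{and}\qquad\mathrm{trace}(S^{\mathrm{opt}}Z^*)\le\kappa d/\lambda .$$

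*(b) The optimal value satisfies*
$$\Big|f^*-d-\sup_{Z\ \mathrm{admissible}}b(M_Z)\Big|\le3\kappa d/\lambda .$$

*(c) Let an admissible $Z$ attain the supremum up to $\beta d$, where $\beta+\kappa/\lambda\le1$. If $\mathcal H$ has degree at most $\Delta$, then $B=\mathcal A(M_Z)$ satisfies*
$$\frac1d\sum_{i,j}\frac{|B_{ij}-S^\kappa_{ij}|}{\sqrt{B_{ii}B_{jj}}}\le C\sqrt{\Delta(\beta+\kappa/\lambda)} .$$

This is an analogue, for large girth, of the result of [5, Theorem 2] on acyclic supports. When the GL and thresholding are equivalent, one can take $\mathcal H=\mathcal G$. Parts (b) and (c) then describe the solution in terms of the data alone.

The matrix $Z^*$ is essentially of low rank. Indeed, let $t=\sqrt{\kappa/\lambda}$. Since $\mathrm{trace}((S^{\mathrm{opt}})^{-1})=d$, at most $td$ eigenvalues of $S^{\mathrm{opt}}$ lie below $t$. By part (a), the trace of $Z^*$ on the orthogonal complement of their eigenvectors is at most $td$.

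**Remark 1.** The value of $\kappa$ in part (a) is optimal up to the logarithm. Let $W$ be the adjacency matrix of a $g$-cycle with one edge negated. Then $I-xW\succ0$ for $0<2x<\sec(\pi/g)$. By (1), a multiple of this matrix solves the GL for some correlation matrix and some small $\lambda$. By Lemma 2(a) in the Appendix, the identity in part (a) forces $1+\kappa\ge2x$. Hence $\kappa\ge\pi^2/(2g^2)$ is necessary.

## 4 Case Study on Ramanujan Graphs

There are 6-regular graphs of arbitrarily large girth whose adjacency matrix $W$ satisfies $\mu_{\min}(W)\ge-2\sqrt5$ [14]. For such a graph, take
$$\Sigma=\tfrac1{15}(3I+W)^2,\qquad\lambda=0.18 .$$
This correlation matrix equals $0.4$ on edges, $1/15$ at distance two, and $0$ at larger distances. Thus $R=\alpha W$ with $\alpha=0.22$. Both conditions hold strictly, because $2\sqrt5\,\alpha<0.99$ and $\gamma>0.11>\alpha^2$.

**Failure of the formula.** Here
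$$A=\frac{(1+5\alpha^2)I-\alpha W}{1-\alpha^2},\qquad A\mathbf 1=\frac{1-5\alpha}{1+\alpha}\,\mathbf 1=-\frac5{61}\,\mathbf 1 .$$
Testing $A+\Lambda\succeq0$ on $\mathbf 1$ gives $\nu(A)\ge5/61$. Together with Theorem 2, this proves the lower bound in Theorem 3. There is no conflict with the theorems of [5], whose bounds depend on $P_{\max}$ and on the size of the components.

**The true limit.** Let $Z=\mathbf 1\mathbf 1^\top/40$ and $\theta=39/40$. Let $f^\circ$ be the objective for the data $(\Sigma-Z)/\theta$ and $\lambda/\theta$. These data have residue $W/5$ and satisfy both conditions. Their closed-form solution is $A^\circ=(6I-W)/4.8$, which is positive-semidefinite and annihilates $Z$.

Up to an additive constant, $f(S)=f^\circ(\theta S)+\mathrm{trace}(ZS)$. Optimality of $S^{\mathrm{opt}}$ therefore gives
$$f^\circ(\theta S^{\mathrm{opt}})\le f^\circ(A^\circ+e^{-g}I)+de^{-g}.$$
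Lemma 5(b) in the Appendix, with $\Lambda=0$, now yields
$$\Big\|S^{\mathrm{opt}}-\frac{6I-W}{4.68}\Big\|_{\mathrm{avg}}\le Ce^{-cg}.$$
The GL thus removes one common factor and converges to a multiple of the graph Laplacian. This is the homogeneous phase transition of [8].

**Other local formulas.** Call a rule *$k$-local* if its output lies in $\mathbb S_{\mathcal G}$ and its $(i,j)$ entry depends only on $\lambda$ and on the submatrix of $\Sigma$ indexed by the vertices within distance $k$ of $\{i,j\}$. The rule is also required to commute with permutations and sign changes of the variables. The forest formula is 1-local.

**Corollary 2.** *Let $g\ge g_0$ and $2k+3<g$. Every $k$-local rule has $\|\cdot\|_{\mathrm{avg}}$-error at least $0.04$ on some 6-regular instance of girth at least $g$ that satisfies Conditions 1-i and 1-ii.*

**Proof:** By [15], every bipartite 6-regular graph has a signed adjacency matrix $W'$ with $\|W'\|_2\le2\sqrt5$. Apply this to the bipartite double cover of the graph above, and let $\Sigma'=(3I+W')^2/15$. Both conditions hold for $\Sigma'$. Its closed-form solution $A'$ has error at most $Ce^{-cg}$ by Corollary 1.

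The local submatrices of $\Sigma$ and $\Sigma'$ agree up to permutations and sign changes. A $k$-local rule therefore outputs $xI-yW$ and $xI-yW'$ with the same $x$ and $y$. These outputs are equally far from $A$ and $A'$, respectively. By the triangle inequality, the two errors of the rule add up to at least $5/61-Ce^{-cg}\geq0.08$. ∎

The matrix $A'$ is not walk-summable, although Theorems 1 and 2 both apply to it.

## 5 Conclusions

Under the conditions of [5], and on bounded-degree graphs of large girth, the closed-form solution of the GL is accurate exactly when it is nearly feasible. An eigenvalue computation can therefore certify it in any dimension. Near-feasibility is automatic up to degree five. In general, the correct solution is the same formula applied after a positive-semidefinite correction, and no local rule can replace that correction. The constants have not been optimized, and we do not know whether the rate $g^{-2}$ at degree five is sharp.

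## Appendix

The proofs compare a graph with its universal cover, which consists of one tree for each component. A matrix $X\in\mathbb S_{\mathcal G}$ lifts to a bounded operator $\tilde X$ on the cover, with the same vertex and edge weights. Fix a preimage $\tilde\imath$ of each vertex $i$. For a summable vector $v$ on the cover, let $\Pi v\in\mathbb R^d$ collect its sums over the fibers. Then $X\Pi=\Pi\tilde X$. On a ball of radius less than $g/2$, the covering map is injective and preserves distances from the center.

Two standard facts about trees will be used. Edge weights bounded by $\alpha$ give an operator of norm at most $2\alpha\sqrt{\Delta-1}$. Also, $\tilde X\succeq0$ implies $\tilde X\preceq2\,\mathrm{diag}(\tilde X)$, because a tree is bipartite.

On the bounded operators that commute with deck transformations, $\tau(X)=\sum_iX_{\tilde\imath\tilde\imath}$ is a positive trace with $\tau(I)=d$. It satisfies $|\tau(XY)|\le\|Y\|_2\,\tau(|X|)$. For positive invertible operators, it also satisfies [16]
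$$\tfrac{d}{dt}\tau(\log X_t)=\tau(X_t^{-1}\dot X_t),\qquad\tau(\log(X^{1/2}YX^{1/2}))=\tau(\log X)+\tau(\log Y).\tag{3}$$

Finally, let $\varphi(x)=x-\log(1+x)$. This function is convex, and $\varphi(x)\ge\varphi(|x|)\ge\frac14\min\{|x|,x^2\}$.

The first lemma uses the sine cutoff familiar from proofs of the Alon–Boppana bound.

**Lemma 1.** *If $W\in\mathbb S_{\mathcal G}$ has zero diagonal and $I+W\succeq0$, then $\|\tilde W\|_2\le\sec(2\pi/g)$.*

**Proof:** Root each tree and let $m=\lfloor g/2\rfloor-1$. Any $m+1$ consecutive levels split into subtrees of diameter at most $g-2$. Each subtree is a copy of an induced subgraph of $\mathcal G$. The restriction of $\tilde W$ to it is therefore at least $-I$, and has norm at most 1 by bipartiteness.

Let $\chi(l)=\sin(\pi l/(m+2))$ for $1\le l\le m+1$, and $\chi(l)=0$ otherwise. Then
$$\sum_l\chi(l)\chi(l+1)=\cos\Big(\frac{\pi}{m+2}\Big)\sum_l\chi(l)^2.$$
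For a finitely supported $v$ and $s\in\mathbb Z$, put $v^s_x=\chi(\mathrm{depth}(x)-s)v_x$. Summing $|\langle v^s,\tilde Wv^s\rangle|\le\|v^s\|^2$ over $s$ gives $\cos(\pi/(m+2))\,|\langle v,\tilde Wv\rangle|\le\|v\|^2$. Since $m+2\ge g/2$, the claim follows. ∎

In particular, Condition 1-i gives
$$\|\tilde R\|_2\le2q\sec(2\pi/g).\tag{4}$$

Parts (a) and (b) of the next lemma are known in substance; see [17] for the determinant formula.

**Lemma 2.**

*(a) If $M$ is subcritical and $K=\mathcal A(M)$, then $\tilde K$ is positive and invertible, and $\tau(\log\tilde K)=-b(M)$. For $x,y$ above $i,j$, the entry $(\tilde K^{-1})_{xy}$ is $\sqrt{M_{ii}M_{jj}}$ times the product of the $r_e$ along the path from $x$ to $y$. If $M$ has unit diagonal, then $\tilde K\succeq(\sum_ks_k)^{-2}I$.*

*(b) If $K\in\mathbb S_{\mathcal G}$ and $\tilde K$ is positive and invertible, then the vertex and edge entries of $\tilde K^{-1}$ form a subcritical matrix $M$ with $\mathcal A(M)=K$.*

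*(c) If $I+W$ is proper with unit diagonal, then $s_k(I+W)\le2(\|\tilde W\|_2/2)^k$.*

*(d) If in addition $\|\tilde W\|_2\le2/\sqrt{\Delta-1}$, then $\mathcal A(I+W)\succeq0$.*

**Proof:** (a) First rescale to unit diagonal, and choose a root $o$. Let $U$ have the entry $r_{xy}$ in position $(x,y)$ when $y$ is the parent of $x$, and zeros elsewhere. Let $V$ be diagonal, with $V_{oo}=1$ and $V_{xx}=1-r_{xy}^2$ for the parent $y$. Comparing entries gives
$$\tilde K=(I-U)^\top V^{-1}(I-U).$$
The columns of $U^k$ have disjoint supports, so $\|U^k\|_2\le s_k$. This proves the lower bound. Since $U^\top e_o=0$, we have $\tilde K^{-1}e_o=\sum_kU^ke_o$, which is the path formula.

Now join $I$ to $M$ by subcritical matrices $M_t$, scaling first the correlations and then the diagonal. Let $K_t=\mathcal A(M_t)$. By (3) and (2),
$$\tfrac d{dt}\tau(\log\tilde K_t)=\mathrm{trace}(M_t\dot K_t)=-\mathrm{trace}(\dot M_tK_t)=-\tfrac d{dt}b(M_t).$$

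(b) Put $\Gamma=\tilde K^{-1}$. The Schur complement $\Gamma-\Gamma_{\cdot z}\Gamma_{z\cdot}/\Gamma_{zz}$ is the inverse of $\tilde K$ with the vertex $z$ deleted. Hence $\Gamma_{xy}=\Gamma_{xz}\Gamma_{zy}/\Gamma_{zz}$ whenever $z$ separates $x$ from $y$, and $\Gamma$ obeys the path formula.

The matrix $M$ is proper because $\Gamma\succ0$. In the Neumann series of $\Gamma$ in powers of $I-\tilde K/\|\tilde K\|_2$, the first $k$ terms vanish at distance $k$. Thus $s_k$ decays geometrically. By (a), the lifts of $K$ and $\mathcal A(M)$ have the same inverse.

(c) Let $\rho=\|\tilde W\|_2>0$ and $k\geq1$, and let $T_k$ be the Chebyshev polynomial. The polynomial $p(x)=2(\rho/2)^kT_k(x/\rho)$ is monic of degree $k$. The entries of $p(\tilde W)e_o$ at distance $k$ are therefore the path products. The norm of this vector is at most $2(\rho/2)^k$.

(d) Let $0\le t<1$ and $K_t=\mathcal A(I+tW)$. A sphere of radius $k$ has at most $2(\Delta-1)^k$ vertices. By (a), (c) and the Cauchy–Schwarz inequality, $v=\tilde K_t^{-1}e_{\tilde\imath}$ is summable. Then $K_t\Pi v=e_i$, so $K_t$ is invertible for all $t<1$. Since $K_0=I$, continuity gives $K_1\succeq0$. ∎

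Call a pair $(i,j)$ *near* if its distance in $\mathcal G$ is at most two, and *far* otherwise. Given $W\in\mathbb S_{\mathcal G}$ with zero diagonal, let $N(W)_{ij}$ be the product of $W$ along the shortest path for near pairs, with $N(W)_{ii}=1$. Set it to zero for far pairs.

**Lemma 3.** *Let $g\geq g_0$. Let $W\in\mathbb S_{\mathcal G}$ have zero diagonal, entries bounded by $a\le2/3$, and $\|\tilde W\|_2\le2q(1+1/g)$. If $K=\mathcal A(I+W)\succeq\mu I$ with $\mu>0$, then*
$$|(K^{-1})_{ij}-N(W)_{ij}|\le Cq^{g-5}/\mu\quad\text{for near pairs},$$
$$|(K^{-1})_{ij}|\le a^3+Cq^{g/2-1}+Cq^{g-5}/\mu\quad\text{for far pairs}.$$

**Proof:** We have $\|\tilde K\|_2\le C$ and $\mu\le K_{ii}\le C$. By Lemma 2, for $k\le g$, the part of $\tilde K^{-1}e_{\tilde\imath}$ at distance at least $k$ has norm at most $Cq^k$.

Let $m=\lceil g/2\rceil-2$, and let $v_i$ be the part of this column within distance $m$. The vector $e_{\tilde\imath}-\tilde Kv_i$ equals $\tilde K$ applied to the rest of the column. It is therefore supported at distances $m$ and $m+1$, and has norm at most $Cq^{m+1}$. Since $m+1<g/2$, the same holds for its image $\xi_i$ under $\Pi$.

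With $n_i=\Pi v_i$ we have $Kn_i=e_i-\xi_i$. Using this relation for both $i$ and $j$ gives
$$(K^{-1})_{ij}=(n_i)_j+\xi_i^\top n_j+\xi_i^\top K^{-1}\xi_j .$$
The last term is at most $Cq^{2m+2}/\mu$ in absolute value.

For a near pair, $(n_i)_j=N(W)_{ij}$. The vector $\xi_i$ is supported at distance at least $m-2$ from $j$, so $|\xi_i^\top n_j|\le Cq^{2m-1}$. For a far pair, $|(n_i)_j|\le a^3$ and $|\xi_i^\top n_j|\le Cq^{m+1}$. Since $2m\ge g-4$, both bounds follow. ∎

**Proof of Theorem 1.** Let $t=C_2q^{g-5}/\mu$, with $C_2$ chosen below. The constant in $\varepsilon$ will be a sufficiently large multiple of $C_2$, and $g_0$ is chosen last. From $\varepsilon\le\mu$ we get $t^2\le\varepsilon^2\le Cq^{g-5}$. Hence $t\le q/(3\Delta g)$ for $g\ge g_0$.

Let $\mathcal Y$ be the set of $Y\in\mathbb S_{\mathcal G}$ whose entries are bounded by $t$. For $Y\in\mathcal Y$, let $M(Y)\in\mathbb S_{\mathcal G}$ have diagonal entries $1-Y_{ii}$ and edge entries $\mathrm{soft}(\Sigma_{ij}-Y_{ij})$. Put $K(Y)=\mathcal A(M(Y))$.

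The correlations of $M(Y)$ differ from $R$ by at most $3t$. By (4), their lift has norm at most $2q(1+1/g)$. The forest formula is Lipschitz in this range, so
$$\|K(Y)-A\|_1\le C_1t\le\varepsilon/2,\qquad\text{and hence}\qquad K(Y)\succeq(\mu/2)I.$$
Apply Lemma 3 after rescaling $M(Y)$ to unit diagonal. For a suitable $C_2$, it shows that the continuous map
$$Y\mapsto P_{\mathcal G}(K(Y)^{-1})-M(Y)$$
sends $\mathcal Y$ into itself. By Brouwer's theorem it has a fixed point $Y$. Write $M=M(Y)$ and $K=K(Y)$.

It remains to check (1) for $K$. On the diagonal, $(K^{-1})_{ii}=1$. On an edge,
$$(K^{-1})_{ij}-\Sigma_{ij}=\mathrm{soft}(\Sigma_{ij}-Y_{ij})-(\Sigma_{ij}-Y_{ij}).$$
This lies in $[-\lambda,\lambda]$, and equals $-\lambda\,\mathrm{sign}(M_{ij})=\lambda\,\mathrm{sign}(K_{ij})$ when $K_{ij}\ne0$.

For non-edges, note that $\alpha^3\le0.62\alpha^2$ and $q^{g/2-1}\le\Delta\alpha^22^{3-g/2}$. Lemma 3 thus gives $|(K^{-1})_{ij}|\le\alpha^2+C_3t\le\alpha^2+\varepsilon\le\gamma$. Hence (1) holds and $K=S^{\mathrm{opt}}$. ∎

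The next lemma uses polynomial approximation, in the manner of [18]. Its spectral hypothesis concerns the lift, so $K$ itself may have outlying eigenvalues.

**Lemma 4.** *Let $K\in\mathbb S_{\mathcal G}$, and let $\tilde K$ have spectrum in $[a,6]$, where $0<a\le1$. Suppose that a real function $\phi$ agrees on $[a/2,6+a/2]$ with a function that is holomorphic and bounded by $L$ on the disc with this diameter. Suppose also that $|\phi(x)|\le L(1+|x|)$ on the spectrum of $K$. Let $v_i$ be the part of $\phi(\tilde K)e_{\tilde\imath}$ within distance $m=\lfloor(g-1)/4\rfloor$. Then, with absolute constants,*
$$\|\phi(K)e_i-\Pi v_i\|\le CLa^{-1/2}e^{-c\sqrt a\,g}.$$

**Proof:** Let $w$ be the increasing affine map from $[a,6]$ onto $[-1,1]$. Define $\theta>0$ by $\cosh2\theta=1+a/6$, so that $\theta$ is of order $\sqrt a$. By Bernstein's estimate [19, Theorem 8.1], the Chebyshev coefficients of $\phi$ in the variable $w$ are at most $2Le^{-2\theta k}$ in absolute value. Let $p$ be the partial sum of degree $m$, and put $\eta=CL\theta^{-1}e^{-\theta m}$.

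If $|w|\le\cosh\theta$, then $|T_k(w)|\le e^{\theta k}$, so $|\phi-p|\le\eta$. At an eigenvalue of $K$ with $|w|>\cosh\theta$, both $|\phi|$ and $|p|$ are at most $CL\theta^{-1}|T_m(w)|$. There we also have $|T_m(w)|\le2e^{-\theta m}|T_{2m}(w)|$. Hence, on the whole spectrum of $K$,
$$|\phi-p|\le\eta\,(1+|T_{2m}(w)|).$$
Since $2m<g/2$, we have $\|T_{2m}(w(K))e_i\|=\|T_{2m}(w(\tilde K))e_{\tilde\imath}\|\le1$. Therefore $\|(\phi-p)(K)e_i\|\le2\eta$. Finally, $p(K)e_i=\Pi p(\tilde K)e_{\tilde\imath}$ is within $\eta$ of $\Pi v_i$. ∎

**Lemma 5.** *Let $\Sigma$ be symmetric with unit diagonal, but not necessarily positive-semidefinite. Assume Conditions 1-i and 1-ii, $\alpha\le0.62$ and $g\ge g_0$. Let $S\succ0$.*

*(a) If $\alpha<1/(10\Delta)$, then $A\succ0$, and $f(S)\le f(A)$ implies $\|S-A\|_{\mathrm{avg}}\le Ce^{-cg}$.*

*(b) Suppose that $\alpha\ge1/(10\Delta)$. Let $\Lambda\succeq0$ be diagonal, with $A+\Lambda\succeq0$ and $\mathrm{trace}(\Lambda)\le d\|A\|_2$. Put $\omega^2=\min\{\mathrm{trace}(\Lambda),\mathrm{trace}(\Lambda^2)\}/d$. Then*
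$$f(S)\le f(A+\Lambda+e^{-g}I)+de^{-g}\quad\text{implies}\quad\|S-A\|_{\mathrm{avg}}\le C(\omega+e^{-cg}).$$

**Proof:** In case (a), put $B=A$ and $\omega=0$. In case (b), put $B=A+\Lambda+e^{-g}I$. In both cases $\omega\le C$. Write $N=N(R)$.

*Step 1: a reference matrix.* We construct $A_*$ with spectrum in $[1/32,7]$ and inverse $N_*$ such that, for some $\eta\le C\alpha^2e^{-cg}$,
$$\|A_*-A\|_F\le\eta\sqrt d,\qquad|(N_*-N)_{ij}|\le\eta\ \text{ (near)},\qquad|(N_*)_{ij}|\le\alpha^3+\eta\ \text{ (far)}.\tag{5}$$
We also show that the loss $\mathcal L(X)=\mathrm{trace}(N_*X)-\log\det(N_*X)-d$ satisfies
$$\mathcal L(B)\le Cd\alpha^2(\omega^2+e^{-cg}).\tag{6}$$

In case (a), $\|A-I\|_2\le\Delta\alpha/(1-\alpha)<1/9$. Take $A_*=A$. Then $\mathcal L(B)=0$, and (5) follows from Lemma 3 because $q^2\le\Delta\alpha^2$.

In case (b), the factors $\alpha^2$ can be absorbed into the constants. Stars are induced subgraphs, so Condition 1-i gives $\sum_jR_{ij}^2<1$ and hence $A_{ii}<3$. By (4), $\|\tilde R\|_2\le1.2$. Lemma 2 then gives $\sum_ks_k\le4$, so the spectrum of $\tilde A$ lies in $[1/16,6]$.

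Let $\psi(x)=\min\{\max\{x,1/32\},7\}$ and $A_*=\psi(A)$. Lemma 4, applied to $\psi(x)-x$ and to $1/\psi(x)$, gives (5). Applied to the indicator of $x<1/32$, it shows that at most $\eta d$ eigenvalues of $A$ lie below $1/32$.

Write $\mathcal L(B)=\sum_k\varphi(x_k)$, where the $x_k$ are the eigenvalues of $N_*^{1/2}(B-A_*)N_*^{1/2}$. Since $B\succeq A$, at most $\eta d$ of them are negative. Each negative one contributes at most $g+2$, because $B\succeq e^{-g}I$. For the others, $\varphi(x_k)\le\min\{x_k,x_k^2\}$. Their total contribution is therefore at most $C\min\{\|B-A_*\|_*,\|B-A_*\|_F^2\}$. This proves (6).

*Step 2: comparison of objective values.* Let $|X|_{\mathrm{near}}$ and $|X|_{\mathrm{far}}$ be the sums of $|X_{ij}|$ over near and far pairs. Put $h(X)=\mathrm{trace}(\Sigma X)+\lambda\|X\|_{1,\mathrm{off}}$. Up to an additive constant,
$$f(X)=\mathcal L(X)+h(X)-\mathrm{trace}(N_*X).$$
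By Condition 1-ii, $|N_{ij}-\Sigma_{ij}|\le\lambda$ on near pairs and $|\Sigma_{ij}|\le\lambda-\alpha^2$ on far pairs. Also $N_{ii}=\Sigma_{ii}$. Since $\eta\le\alpha^2/10$ for large $g$, (5) gives
$$h(S)-\mathrm{trace}(N_*S)\ge-\eta|S|_{\mathrm{near}}+\tfrac14\alpha^2|S|_{\mathrm{far}}.$$
On edges, $B_{ij}$ and $\Sigma_{ij}$ have opposite signs. Thus $h(B)=\mathrm{trace}(NB)\le\mathrm{trace}(N_*B)+C\eta d$. The hypothesis on $f(S)$ and (6) now give
$$\mathcal L(S)+\tfrac14\alpha^2|S|_{\mathrm{far}}\le Cd\alpha^2(\omega^2+e^{-cg})+\eta|S|_{\mathrm{near}}.\tag{7}$$

*Step 3: conclusion.* Let $u=\|S-A_*\|_*/d$. Jensen's inequality gives $\mathcal L(S)\ge d\varphi(u/7)\ge cd\min\{u,u^2\}$.

A sign matrix supported on near pairs has spectral norm at most $\Delta^2+1$. Hence $|X|_{\mathrm{near}}\le(\Delta^2+1)\|X\|_*$, and in particular $|S|_{\mathrm{near}}\le Cd(1+u)$. The last term of (7) can be absorbed into the left side if $u\ge1$, and into the first term on the right if $u<1$. We obtain
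$$u\le C(\omega+e^{-cg}),\qquad|S|_{\mathrm{far}}\le Cd(\omega^2+e^{-cg}).$$
Since $A$ vanishes on far pairs, $\|S-A\|_{\mathrm{avg}}\le C(u+\eta)+|S|_{\mathrm{far}}/d$, and the lemma follows. ∎

**Proof of Theorem 2.** Let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_j|S^{\mathrm{opt}}_{ij}-A_{ij}|$. Diagonal dominance gives $\Lambda\succeq S^{\mathrm{opt}}-A$, so $A+\Lambda\succ0$. This proves the lower bound.

For the upper bound, apply Lemma 5 to $S^{\mathrm{opt}}$. In case (b), use it once with a minimizer from Definition 2 and once with $\Lambda=\mu_-I$. ∎

**Proof of Corollary 1.** It suffices to show that $A\succeq0$. The matrix $A-(I-R)$ is the sum, over the edges, of the positive-semidefinite blocks
$$\frac{R_{ij}^2}{1-R_{ij}^2}\begin{bmatrix}1&-R_{ij}\\-R_{ij}&1\end{bmatrix}.$$
This settles the first case. On a bipartite graph, $I-R$ is similar to $I+R$, which settles the second. In the third case, $\|\tilde R\|_2\le2\alpha\sqrt{\Delta-1}\le2/\sqrt{\Delta-1}$, and Lemma 2(d) applies. ∎

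**Proof of Theorem 3.** For $\Delta\le4$ and $g\ge12$, Lemma 1 gives $\|\tilde R\|_2\le2/\sqrt3$. Hence $A\succeq0$ by Lemma 2(d).

For $\Delta=5$, the same two lemmas give $\mathcal A(I+\cos(2\pi/g)R)\succeq0$. This matrix is within $C/g^2$ of $A$ in spectral norm, so $\mu_-\le C/g^2$.

Theorem 2 gives both upper bounds. The lower bound was proved in Section 4. ∎

**Proof of Theorem 4.** All lifts now refer to $\mathcal H$, and all constants are absolute. Write $S=S^{\mathrm{opt}}$ and $D=\mathrm{diag}(S)$. By (1),
$$\mathrm{trace}(\Sigma S)+\lambda\|S\|_{1,\mathrm{off}}=d.\tag{8}$$
The first term is at least $\max\{0,\mathrm{trace}(S)-\|S\|_{1,\mathrm{off}}\}$. It follows that $\|S\|_{1,\mathrm{off}}\le d/\lambda$, and then that $\mathrm{trace}(S)\le d/\lambda$.

(a) Let $K=D^{-1/2}SD^{-1/2}+\kappa I$. For $g\ge g_0$ we have $\kappa\le1$, and Lemma 1 places the spectrum of $\tilde K$ in $[\kappa/2,6]$. By Lemma 2(b), $K=\mathcal A(\hat M)$, where the subcritical matrix $\hat M$ consists of the vertex and edge entries of $\tilde K^{-1}$.

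Let $\phi(x)=1/x$ for $0<x\le7$, and $\phi(x)=-1$ for $x>7$. Apply Lemma 4 to $\phi$ and to $\log$, with $a=\kappa/2$ and $L=4/\kappa$. The resulting error is
$$\eta=C\kappa^{-3/2}e^{-c\sqrt\kappa\,g},$$
which is at most $\kappa/100$ once $C_0$ and $g_0$ are large. Thus every column of $E=P_{\mathcal H}(\phi(K))-\hat M$ has norm at most $\eta$. By Lemma 2(a), we also have
$$|\log\det K+b(\hat M)|\le\eta d.\tag{9}$$

Let $E_0$ be the off-diagonal part of $E$. Since $\mathcal H$ has no triangles, the positive-semidefinite matrix $(\eta I+E_0)^2/(2\eta)$ agrees with $E$ on the edges. Its diagonal lies in $[0,\eta]$. Replacing this diagonal with that of $E$ gives a matrix $\hat E\succeq-2\eta I$ with $P_{\mathcal H}(\hat E)=E$.

For $x>\kappa$ we have $1/(x-\kappa)-\phi(x)\ge\kappa/49$. Therefore
$$\hat Z=(K-\kappa I)^{-1}-\phi(K)+\hat E\succeq0 .$$
Put $Z^*=D^{-1/2}\hat ZD^{-1/2}$ and $M=D^{-1/2}\hat MD^{-1/2}$. Then $M$ is subcritical, and
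$$M=P_{\mathcal H}(S^{-1}-Z^*),\qquad\mathcal A(M)=D^{1/2}KD^{1/2}=S^\kappa .$$

We claim that $M=M_{Z^*}$. The diagonals agree by (1). On an edge with $S_{ij}\ne0$, the second identity shows that $M_{ij}$ has the sign opposite to $S_{ij}$. Then (1) gives $M_{ij}=\Sigma_{ij}-Z^*_{ij}-\lambda\,\mathrm{sign}(M_{ij})$. On an edge with $S_{ij}=0$, we have $M_{ij}=0$, and (1) gives $|\Sigma_{ij}-Z^*_{ij}|\le\lambda$. In both cases $M_{ij}=\mathrm{soft}(\Sigma_{ij}-Z^*_{ij})$, as claimed.

Finally, by (2) and $M_{ii}\le1$,
$$\mathrm{trace}(SZ^*)=d-\mathrm{trace}(SM)=\kappa\,\mathrm{trace}(DM)\le\kappa d/\lambda .$$

(b) By (8), $f^*=d-\log\det S$. Concavity gives
$$0\le\log\det S^\kappa-\log\det S\le\kappa\,\mathrm{trace}(DS^{-1})\le\kappa d/\lambda.$$
Together with (9), this yields
$$|f^*-d-b(M_{Z^*})|\le2\kappa d/\lambda.\tag{10}$$

Now let $Z$ be admissible, and put $B=\mathcal A(M_Z)$ and $X=\tilde B^{-1/2}\tilde S^\kappa\tilde B^{-1/2}-I$. Since $Z\succeq0$, (8) gives
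$$\mathrm{trace}(S^\kappa M_Z)\le\mathrm{trace}(S^\kappa(\Sigma-Z))+\lambda\|S\|_{1,\mathrm{off}}\le d+\kappa d/\lambda .$$
By (3) and Lemma 2(a),
$$0\le\tau(\varphi(X))=\mathrm{trace}(S^\kappa M_Z)-d+b(M_{Z^*})-b(M_Z)\le\frac{\kappa d}\lambda+b(M_{Z^*})-b(M_Z).\tag{11}$$
Hence the supremum exceeds $b(M_{Z^*})$ by at most $\kappa d/\lambda$. With (10), this proves (b).

(c) For the given $Z$, (11) gives $\tau(\varphi(X))\le d(\beta+\kappa/\lambda)$. By Jensen's inequality, $\tau(|X|)\le Cd\sqrt{\beta+\kappa/\lambda}$.

Define $Q\in\mathbb S_{\mathcal H}$ by $Q_{ij}=\mathrm{sign}(S^\kappa_{ij}-B_{ij})/\sqrt{B_{ii}B_{jj}}$. Since $\tilde B\preceq2\,\mathrm{diag}(\tilde B)$, we have $\|\tilde B^{1/2}\tilde Q\tilde B^{1/2}\|_2\le2(1+2\sqrt{\Delta-1})$. Consequently,
$$\sum_{i,j}\frac{|S^\kappa_{ij}-B_{ij}|}{\sqrt{B_{ii}B_{jj}}}=\tau\big(X\tilde B^{1/2}\tilde Q\tilde B^{1/2}\big)\le Cd\sqrt{\Delta(\beta+\kappa/\lambda)}.\qquad ∎$$
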